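# The Single Item Discrete Lotsizing and Scheduling Problem with Speculative Costs: A Sharp Factor of Two on the Number of Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuik, Salomon, Van Hoesel and Van Wassenhove showed that a linear program of assignment type solves the single item Discrete Lotsizing and Scheduling Problem (DLSP) if producing early never pays. We ask how far off this program can be otherwise. We prove that the production vector of every feasible solution is an average of feasible schedules which use, on average, at most twice as many setups as the program counts. The same holds for the weaker relaxation of Van Eijl and Van Hoesel, and this factor is best possible for both. Hence, for a constant setup cost and arbitrary non-negative production and holding costs, both programs give at least half of the optimal cost. If the setup cost is merely non-increasing, there is no constant bound. The main tool is a theorem stating that a transfer of stock between two schedules can be replaced by at most one extra setup.

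**Keywords:** Lot Sizing, Integrality Gap, Polyhedral Methods, Wagner-Whitin Costs.

## 1 Introduction

In the single item Discrete Lotsizing and Scheduling Problem (DLSP) a machine either makes one unit or stands idle in each of the periods $1,\ldots,T$. As usual, demand $d_t$ is binary, there is no initial stock, and the machine is initially idle. We write $D(t)=d_1+\cdots+d_t$, and we use capitals in the same way for the partial sums of $x$, $y$ and $v$. Total demand is $N=D(T)\ge1$. The problem is:

**DLSP:**

$$Z(f,S)=\min\; f(y)+\sum_{t=1}^T S_t\,(y_t-y_{t-1})^+ \tag{1}$$

subject to

$$I(t):=Y(t)-D(t)\ge 0\quad\text{for } t=0,\ldots,T,\qquad I(T)=0, \tag{2}$$

$$y_t\in\{0,1\}\quad\text{for } t=1,\ldots,T. \tag{3}$$

Here $y_0=0$ and $a^+=\max\{a,0\}$. The setup costs $S_t$ are non-negative. The variable cost is

$$f(y)=\sum_{t=1}^T\big(p_ty_t+h_tI(t)\big),$$

where the production costs $p_t$ and holding costs $h_t$ may have any sign unless stated otherwise. A vector satisfying (2) and (3) is called a *schedule*. For a binary vector $x$ we put $v_t(x)=(x_t-x_{t-1})^+$.

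The costs are of *Wagner-Whitin* type if $p_t+h_t\ge p_{t+1}$ for all $t<T$, and *speculative* otherwise. Speculative costs occur when prices vary over time. They also occur in the Lagrangean approach of Fleischmann [3] to the multi-item problem, where the multipliers act as production costs.

Kuik et al. [7] introduced an assignment formulation, RDLSP. They proved that it solves DLSP for non-negative holding costs and non-increasing setup costs, and remarked that fractional optima appear for other costs. Van Hoesel and Kolen [6] gave a complete linear description in an extended set of variables. In the original variables, Van Eijl and Van Hoesel [2] found $O(T^2)$ inequalities that suffice for Wagner-Whitin costs. Relaxations designed for such costs were studied systematically by Pochet and Wolsey [8], and they are commonly used inside larger models [9]. For DLSP we know of no bound on their error under speculative costs. The nearest result known to us is that of Avigdor-Elgrabli and Rabani [1]. They prove a constant integrality gap for a multi-item program resembling RDLSP, whose objective only counts changeovers.

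This paper determines how many setups RDLSP can overlook. In Section 2 we state RDLSP and the relaxation of [2], and compare them. Section 3 proves the theorem on transfers of stock. In Section 4 we use it to show that both relaxations count at least half of the setups needed, for every demand pattern. Section 5 gives worst case instances, and Section 6 concludes.

## 2 Two Relaxations of the Single Item DLSP

Let $t_1<\cdots<t_N$ be the *deadlines*, that is, the periods with demand. The formulation of [7] has variables for all pairs $(s,n)$ with $1\le n\le N$ and $1\le s\le t_n$. The variable $z_{s,n}$ is the part of unit $n$ made in period $s$, and $u_{s,n}$ is the corresponding setup. For all other pairs we put $z_{s,n}=u_{s,n}=0$.

**RDLSP:**

$$Z_R(f,S)=\min\; f(y)+\sum_t S_tv_t$$

subject to

$$\sum_s z_{s,n}=1\quad\text{for all } n, \tag{4}$$

$$y_s=\sum_n z_{s,n}\le 1,\qquad v_s=\sum_n u_{s,n}\quad\text{for all } s, \tag{5}$$

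$$u_{s,n}\ge z_{s,n}-z_{s-1,n-1},\qquad 0\le u_{s,n}\le1,\qquad z_{s,n}\ge0. \tag{6}$$

The second relaxation consists of the obvious constraints and the inequalities of [2].

**WDLSP:**

$$Z_W(f,S)=\min\; f(y)+\sum_t S_tv_t$$

subject to

$$0\le y_t\le 1,\qquad v_t\ge (y_t-y_{t-1})^+\quad\text{for all }t,\qquad Y(T)=N, \tag{7}$$

$$I(a)+\sum_{i=1}^{j}\Big[y_{a+i}+V(t_{D(a)+i})-V(a+i)\Big]\ \ge\ j \tag{8}$$

for $0\le a<T$ and $0\le j\le N-D(a)$.

Note that $t_{D(a)+i}\ge a+i$, and that (8) with $j=0$ says $I(a)\ge0$.

**Proposition 1** *The vector $(y,v)$ of every feasible solution of RDLSP is feasible for WDLSP. Moreover, $Z_W\le Z_R\le Z$.*

**Proof.** A schedule gives a solution of RDLSP of equal cost if its $n$-th production period is assigned to unit $n$. So only the first assertion needs proof. Constraints (7) follow by summing (4) to (6).

For (8) we split $z$ into batches, as in [7]. A *batch* is a set of pairs of the form $\{(s+r,n+r):0\le r<k\}$. For $\theta\in(0,1)$, partition $\{(s,n):z_{s,n}>\theta\}$ into maximal batches. Let the weight $\lambda_B$ be the measure of the set of $\theta$ for which batch $B$ occurs. Then

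$$z_{s,n}=\sum_{B\ni(s,n)}\lambda_B,\qquad \sum_{B\text{ starts at }(s,n)}\lambda_B=(z_{s,n}-z_{s-1,n-1})^+\le u_{s,n}. \tag{9}$$

Fix $a$ and $j$, and let $J_i$ be the interval of periods $[a+i,\,t_{D(a)+i}]$. A batch that uses a period of $J_i$ either uses period $a+i$ or starts later in $J_i$. Hence the $i$-th bracket in (8) is at least the total weight of these batches.

Of the units $D(a)+1,\ldots,D(a)+j$, an amount of at most $I(a)$ is made in the periods up to $a$. The remaining amount is $\sum_B\lambda_Bk_B$, where $k_B$ counts the pairs of $B$ that make one of these units after period $a$. It therefore suffices to show that $B$ meets at least $k_B$ of the intervals $J_1,\ldots,J_j$.

Write these pairs as $(a+q+r,\;D(a)+i+r)$ for $0\le r<k_B$, where $q,i\ge1$. If $i\le q$, then period $a+q+r$ lies in $J_{i+r}$. If $i>q$, then it lies in $J_{q+r}$. In both cases we obtain $k_B$ different indices between $1$ and $j$. $\square$

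## 3 Schedules with Transfers of Stock

We consider $M$ copies of the machine, each of which faces the whole demand $d$. The copies may hand stock to one another. By *instant* $t$ we mean the end of period $t$, and instant $0$ is the start of the horizon.

**Definition.** A *system* consists of vectors $x^1,\ldots,x^M\in\{0,1\}^T$ and a list of transfers. A *transfer* moves an integer amount from one machine to another at an instant $t\in\{0,\ldots,T\}$. The *level* of a machine is its cumulative production, plus what it has received, minus what it has given away. We write $L^i_t$ and $\bar L^i_t$ for the level of machine $i$ just before and just after all transfers at instant $t$. The system is *feasible* if

$$L^i_t\ge D(t),\qquad \bar L^i_t\ge D(t),\qquad \bar L^i_T=N\qquad\text{for all } i,t.$$

Thus $L^i_0=0$ and $L^i_t=\bar L^i_{t-1}+x^i_t$. A feasible system without transfers is a list of $M$ schedules.

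**Theorem 1** *For every feasible system with at most $k$ transfers there are schedules $\hat x^1,\ldots,\hat x^M$ such that $\sum_i\hat x^i=\sum_i x^i$ and*

$$\sum_{t=1}^T\Big(\sum_i v_t(\hat x^i)-\sum_i v_t(x^i)\Big)^+\le k.$$

The proof slides a transfer along the time axis until it merely interchanges two levels. It uses two familiar devices: equalizing transfers, as in the theory of majorization [5], and the exchange of two machines at a suitable instant, as in preemptive scheduling [4].

**Proof.** We use induction on $k$. Keep the vectors $x^i$ fixed. Among all feasible lists of at most $k$ transfers, choose one that minimizes the non-negative integer

$$\Phi=\sum_{i,t}\big((L^i_t)^2+(\bar L^i_t)^2\big).$$

If $L^i_t=\bar L^i_t$ for all $i$ and $t$, the $x^i$ are schedules and we are done. This covers $k=0$.

Otherwise, take an instant $t$ at which some level changes, and regard the transfers at $t$ as the edges of a graph on the machines. Some component contains machines $i$ and $j$ with $L^i_t>\bar L^i_t$ and $L^j_t<\bar L^j_t$. Put

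$$a=\min\{L^i_t-\bar L^i_t,\ \bar L^j_t-L^j_t\}\ge1.$$

We may assume that the list contains a transfer of amount $a$ from $i$ to $j$ at instant $t$. Indeed, if the component has $m$ machines, it has at least $m-1$ transfers. After a transfer of $a$ from $i$ to $j$, at most $m-1$ of its machines still need a net change, and at most $m-2$ further transfers achieve these changes. This replacement alters no level and does not lengthen the list.

Since $(L^i_t-L^j_t)+(\bar L^j_t-\bar L^i_t)\ge 2a$, one of the following cases applies.

*Case 1: $L^i_t-L^j_t\ge a$.* Then $t\ge1$. Suppose that the inequality is strict. Then also $\bar L^i_{t-1}-\bar L^j_{t-1}\ge a$, because production is binary. Move the transfer to instant $t-1$. This lowers $\bar L^i_{t-1}$ and $L^i_t$ by $a$, raises $\bar L^j_{t-1}$ and $L^j_t$ by $a$, and changes no other level. In each of the two pairs the new levels lie between the old ones, and strictly so in the pair $(L^i_t,L^j_t)$. The system stays feasible and $\Phi$ decreases, a contradiction.

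Hence $L^i_t-L^j_t=a$. Exchange $x^i$ and $x^j$ in the periods $1,\ldots,t$, and exchange the names $i$ and $j$ in all transfers before instant $t$. This interchanges $L^i_t$ and $L^j_t$, which is exactly the effect of our transfer. We delete that transfer, and the system is again feasible.

*Case 2: $\bar L^j_t-\bar L^i_t\ge a$.* Then $t<T$. If the inequality is strict, we have $L^j_{t+1}-L^i_{t+1}\ge a$. Moving the transfer to instant $t+1$ then preserves feasibility and decreases $\Phi$, as in Case 1. Hence equality holds, and deleting the transfer interchanges $\bar L^i_t$ and $\bar L^j_t$. We restore feasibility by exchanging $i$ and $j$ in all production and all transfers after instant $t$.

In both cases we obtain a feasible system with at most $k-1$ transfers and the same total production in every period. The total number of setups can change only in period $t+1$. For this to happen, exactly one of the two machines must produce in that period, so the change is at most one. The induction hypothesis completes the proof. $\square$

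## 4 Doubling the Setups Is Enough

**Theorem 2** *Let $(y,v)$ be feasible for WDLSP, or let it come from a feasible solution of RDLSP. Then there is a random schedule $x$ with*

$$\mathbf E\,x=y\qquad\text{and}\qquad \sum_{t=1}^T\big(\mathbf E\,v_t(x)-v_t\big)^+\le\sum_{t=1}^T v_t. \tag{10}$$

*In particular, the expected number of setups of $x$ is at most $2\sum_tv_t$.*

**Proof.** By Proposition 1 we only need to consider WDLSP. Its rational points are dense in its feasible region, and the distributions on schedules form a compact set. So we may assume that $My$ and $Mv$ are integral for some integer $M\ge2$. Put $K=MV(T)$. In Steps A, B and C we construct a feasible system of $M$ machines with fewer than $K$ transfers.

**Step A: the machines.** By (7), the sequences $V(t)$ and $V(t)-y_t$ are non-negative and non-decreasing. Define instants $b_1\le\cdots\le b_K$ and $e_1\le\cdots\le e_K$ in $\{0,\ldots,T\}$ by

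$$\#\{k:b_k<t\}=MV(t),\qquad \#\{k:e_k<t\}=M\big(V(t)-y_t\big)\qquad(t=1,\ldots,T).$$

Put $b_k=e_k=T$ for $k>K$. From $0\le y_t\le1$ we get

$$b_k\le e_k\le b_{k+M}.$$

*Run* $k$ consists of the periods $b_k+1,\ldots,e_k$, and may be empty. We deal the runs out in the standard cyclic way, giving run $k$ to machine $k$ modulo $M$. The runs of one machine are disjoint. In period $t$ exactly $My_t$ machines produce, and at most $Mv_t$ machines are set up.

Inequality (8) with $a=0$ and $j=1$ gives $V(t_1)\ge1$, since $y_1\le v_1$. Therefore

$$D(b_1)=\cdots=D(b_M)=0. \tag{11}$$

**Step B: the surplus.** We make run $k$ responsible for the demand of the periods $b_k+1,\ldots,b_{k+M}$. By (11), the joint surplus of the first $l$ runs is

$$G_l=\sum_{k=1}^{l}\Big(e_k-b_k-D(b_{k+M})+D(b_k)\Big)=\sum_{k=1}^{l}(e_k-b_k)-\sum_{k=l+1}^{l+M}D(b_k). \tag{12}$$

We have $G_0=0$ and $G_K=MN-MN=0$. We claim that $G_l\ge0$ for $1\le l\le K$.

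Take $a=b_l$ and $j=D(b_{l+M})-D(a)$ in (8). After adding $D(a)$ to both sides and multiplying by $M$, we obtain

$$M\,D(b_{l+M})\ \le\ M\,Y(a+j)+\sum_{i=1}^{j}\#\{k:a+i\le b_k<t_{D(a)+i}\}. \tag{13}$$

We bound the contribution of each run $k$ to the right-hand side.

If $k\le l$, then $b_k\le a$. The run contributes at most $e_k-b_k$ to the first term, and nothing to the sum.

If $k>l$, then $b_k\ge a$. The run contributes to the first term at most the number of $i\in\{1,\ldots,j\}$ with $b_k<a+i$. It contributes to the sum the number of $i$ with $a+i\le b_k<t_{D(a)+i}$. Together these two numbers count the $i$ with $b_k<t_{D(a)+i}$, of which there are $\big(D(b_{l+M})-D(b_k)\big)^+$.

Hence (13) implies

$$M\,D(b_{l+M})\ \le\ \sum_{k=1}^{l}(e_k-b_k)+\sum_{k=l+1}^{l+M}\big(D(b_{l+M})-D(b_k)\big),$$

which is $G_l\ge0$.

**Step C: the transfers.** For $l=1,\ldots,K$, the machine of run $l$ hands the amount $G_l$ to the machine of run $l+1$ at instant $e_l$. We then call run $l$ *settled*. As $G_K=0$, at most $K-1$ transfers are actually made.

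Consider a machine just before or just after the transfers at instant $t$. Let $k$ be its first unsettled run, where possibly $k>K$. Then $t\le e_k$, so run $k$ has produced $(t-b_k)^+$ units so far. For each earlier run $l$ of this machine, it has produced $e_l-b_l$, received $G_{l-1}$ and given away $G_l$. By (12), the net gain is $D(b_{l+M})-D(b_l)$. By (11), these gains add up to $D(b_k)$. Any further receipts are non-negative by Step B. So the level of the machine is at least

$$D(b_k)+(t-b_k)^+\ \ge\ D(t).$$

The final levels are at least $N$ and add up to $MN$, so all of them equal $N$. Thus the system is feasible.

Now apply Theorem 1, and let $x$ be one of the $M$ resulting schedules, chosen uniformly. Then $\mathbf E\,x=y$, and the sum on the left in (10) is at most $(K-1)/M<V(T)$. $\square$

Let $S_{\max}$ and $S_{\min}$ be the largest and the smallest setup cost.

**Corollary 1** *The following assertions hold.*

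*a. If the setup cost is constant, then for production and holding costs of any sign*

$$Z_W(f,S)\le Z_R(f,S)\le Z(f,S)\le Z_W(f,2S)\le Z_R(f,2S).$$

*b. If $p,h\ge0$ and $S_{\min}>0$, then*

$$Z\le\Big(1+\frac{S_{\max}}{S_{\min}}\Big)Z_W\le\Big(1+\frac{S_{\max}}{S_{\min}}\Big)Z_R.$$

**Proof.** Let $(y,v)$ be feasible for WDLSP. Since $f$ is affine, the schedule of Theorem 2 has expected cost at most

$$f(y)+\sum_tS_tv_t+S_{\max}\sum_tv_t.$$

Together with Proposition 1 this gives a. It also gives b, because there $f(y)\ge0$. $\square$

Theorem 2 leaves $y$ unchanged, so it also applies when DLSP is part of a larger model.

**Corollary 2** *Consider several items, each with its own binary demand and its own constant setup cost. Let their production vectors be linked by arbitrary constraints and carry an arbitrary non-negative variable cost. The lower bound obtained by describing each item by WDLSP or RDLSP is at least half of the bound obtained by describing each item by the convex hull of its points $(x,v(x))$.*

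**Proof.** For each item, replace $(y,v)$ by the point $(y,\mathbf E\,v(x))$ of its convex hull. The linking constraints and the variable cost are unaffected, and the setup cost at most doubles. $\square$

When the linking constraints say that the items share one machine, the convex hull bound is the best bound obtainable by Lagrangean relaxation of these constraints.

**Remark.** Let $\beta$ be the number of maximal blocks of consecutive deadlines. The right-hand side of the inequality in (10) can be replaced by $\min\{\beta,\sum_tv_t\}$. To see this, keep the machines of Step A. At the start of each block, redistribute the stock so that every machine holds at least as many units as it has idle periods in the block. This is possible because $I\ge0$ at the end of the block, and it takes at most $M-1$ transfers. The resulting system is feasible, and Theorem 1 applies.

## 5 Worst Case Instances

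We first show that the factor two on the number of setups cannot be lowered, even for the stronger relaxation.

**Theorem 3** *For every $\alpha$ with $1\le\alpha<2$ there are a demand vector and a feasible solution of RDLSP such that every random schedule with mean $y$ has more than $\alpha\sum_tv_t$ setups in expectation. For this demand vector there is a variable cost $f$ with $Z(f,1)>Z_R(f,\alpha)$, where $1$ and $\alpha$ denote constant setup costs.*

**Proof.** Let $r\ge2$. The horizon consists of $r$ cycles of $P=2r^2+r+6$ periods. We number periods and units within each cycle. The first $r+1$ periods have no demand, and all others do. Thus a cycle has $2r^2+5$ units, and unit $n$ has deadline $n+r+1$.

We define $r+1$ plans, each of which behaves in the same way in all cycles.

- For $j=1,\ldots,r$, plan $j$ is the schedule that is idle exactly in the periods $(j-1)r+2,\ldots,jr+2$. It makes the units in their natural order.
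- Plan $0$ makes the first $r^2+2$ units in the periods $1,\ldots,r^2+2$. It makes the next $r^2+2$ units in the periods $2,\ldots,r^2+3$, and the last unit in period $P$.

All plans meet the deadlines. Plan $0$ uses the periods $2,\ldots,r^2+2$ twice, but in each of these periods some other plan is idle. So the average of the plans is feasible for RDLSP. It has $y_t=r/(r+1)$ in the periods of

$$A=\{jr+2:1\le j\le r-1\}\qquad\text{and}\qquad C=\{r^2+4,\ldots,P-1\},$$

and $y_t=1$ elsewhere.

In every plan, the last batch of a cycle continues into the next cycle. Over the whole horizon, plan $0$ therefore has $2r+1$ batches, and each other plan has $r+1$. Hence

$$\sum_tv_t=\frac{r^2+3r+1}{r+1}.$$

Now let $x$ be a random schedule with mean $y$. Its expected stock at the end of each cycle is zero. So, with probability one, $x$ has exactly $r+1$ idle periods in every cycle, all of them in $A\cup C$.

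Each idle period in $A$ is followed by a setup. This gives $(r-1)/(r+1)$ expected setups per cycle.

The expected number of idle periods in $C$ is $(r^2+r+2)/(r+1)>r$, and there are never more than $r+1$. So $x$ is idle somewhere in $C$ with probability greater than $r/(r+1)$. In that event it has a setup in $C\cup\{P\}$.

Altogether $x$ has more than $r(2r-1)/(r+1)$ setups in expectation. The ratio of this number to $\sum_tv_t$ is $(2r^2-r)/(r^2+3r+1)$, which exceeds $\alpha$ for large $r$.

Finally, the least expected number of setups $\varphi$ of a random schedule with mean $y$ is the value of a linear program. By duality there is a linear function $f$ with $f(x)+\sum_tv_t(x)\ge f(y)+\varphi$ for all schedules $x$. Then

$$Z(f,1)\ge f(y)+\varphi>f(y)+\alpha\sum_tv_t\ge Z_R(f,\alpha).\qquad\square$$

The next two propositions concern the ratio of total costs. Their examples have $T=3N-1$ with $N\ge2$, demand in the last $N$ periods, and $h=0$.

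**Proposition 2** *Let $\rho\ge1$. Over all instances with $p,h\ge0$ and $S_{\max}/S_{\min}=\rho$, the supremum of $Z/Z_W$ is $1+\rho$. In particular, it is $2$ for constant setup costs.*

**Proof.** Corollary 1 gives the upper bound. For the lower bound, let $S_t=\rho$ for $t\le N$ and $S_t=1$ afterwards. Let $p_t=1+\rho$ for $t=N$ and for $t\ge2N$, and $p_t=0$ otherwise. A schedule without production cost must use both of the intervals $[1,N-1]$ and $[N+1,2N-1]$. Hence $Z\ge1+\rho$.

Put $y_t=1/(N-1)$ on the first interval and $y_t=1$ on the second. Put $v_1=1/(N-1)$ and $v_{N+1}=1$, and let all other entries be zero. Then (7) holds and $I\ge0$. If $a+j<2N$, every bracket in (8) is at least one. Otherwise the left-hand side of (8) is at least $Y(a+j)-D(a)=N-D(a)\ge j$. So $Z_W\le1+\rho/(N-1)$, and we let $N$ grow. $\square$

The assumption of [7] on setup costs alone does not give a constant ratio.

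**Proposition 3** *If $p\ge0$ and $h=0$, then $Z\le N Z_R$. For every $N\ge2$ there is such an instance with non-increasing setup costs and $Z=NZ_R>0$.*

**Proof.** Take an optimal solution of RDLSP, with batches as in (9). By (4) and (5), $z$ is the mean of a random assignment of the units $n$ to distinct periods $s_n\le t_n$. Draw such an assignment. For each $n$, draw a batch $B\ni(s_n,n)$ with probability $\lambda_B/z_{s_n,n}$. In expectation, batch $B$ is drawn $|B|\lambda_B\le N\lambda_B$ times.

Produce in the first $N$ periods covered by the drawn batches. This is a schedule, since all $s_n$ are covered. Each of its setups is at the start of a drawn batch. So its cost is at most the total cost of the drawn batches, and $Z\le NZ_R$.

For the example, let $S_t=1$ for $t\le N$ and $p_t=1$ for $t\ge2N$, with all other costs zero. Only $N-1$ periods lie between these two ranges, so $Z=1$. Put $z_{n,n}=1/N$ for all $n$, and $u_{1,1}=1/N$. Put $z_{s,n}=u_{s,n}=1/N$ for $N<s<2N$ and all $n$. This solution is feasible and costs $1/N$. $\square$

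## 6 Summary and Conclusions

We have measured the error of two relaxations of the single item DLSP outside the cost range in which they are exact. Every fractional production vector of either relaxation is a mixture of schedules with, on average, at most twice the fractional number of setups. No smaller factor works for either of them. Thus the explicit system (7), (8) describes the convex hull up to a factor two in the total number of setups. For constant setup costs and non-negative variable costs, both relaxations lie within a factor two of the convex hull bound, also inside multi-item models.

One constant remains undetermined. For WDLSP the ratio two of total costs is sharp. For RDLSP we have proved sharpness of the factor on setups only, and its worst ratio of total costs, for constant setup costs and $p,h\ge0$, may be smaller than two. It would also be of interest to know whether Theorem 2 has a counterpart with storage limits or setup times.
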